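# NDSpar: A Square-Root Law for Degree-based Sparsification of Deep Non-expansive GNNs with Lazy Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling edges by node degree, once and before training, is a cheap way to accelerate Graph Neural Networks (GNNs). Its existing justification needs a spectral gap and covers a single layer. We determine what such sparsification costs on arbitrary simple graphs and at arbitrary depth $L$. We consider networks that aggregate with $I-\beta\mathcal L$, where $\mathcal L$ is the normalized Laplacian and $\beta\in(0,1)$ is fixed, and whose node updates are 1-Lipschitz and fix zero. Our sampler, NDSpar, looks at the degree of a node and the degrees of a few neighbors. Its expected running time and edge count are $O(n(\kappa+\sqrt{\kappa L}))$, where $\kappa=O(\epsilon^{-2}\log(L/\epsilon))$. For any features $X$ fixed before sampling, the largest output error over **all networks of all widths** has root mean square at most $\epsilon\|X\|_F$. The guarantee therefore survives training on the sample, and it involves neither a spectral gap nor a $\log n$ factor. For small $\epsilon$ and large $n$, every algorithm needs $\Omega(n(\epsilon^{-2}+\sqrt L/\epsilon))$ graph queries, so NDSpar is optimal up to a factor $O(\log(L/\epsilon))$. In the same regime, every rule based only on endpoint degrees, including DSpar, must keep $\Omega(nL)$ edges on some graph.

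## 1 Introduction

Much of the running time of a GNN on a large graph goes into multiplying by a sparse matrix. Removing edges reduces this time, provided that choosing them is cheap. **The first approach** is to compute a spectral sparsifier (Spielman & Srivastava, 2011; Batson et al., 2012). This works on every graph, but it processes the whole graph. **The second approach**, DSpar (Anonymous), samples an edge $(u,v)$ with probability proportional to $1/d_u+1/d_v$ and uses that one sample for training and inference. It loses almost no accuracy in experiments, including with a 16-layer model.

The analysis of DSpar leaves three matters open. Its error bound grows as the spectral gap shrinks, so it is weakest on graphs with pronounced clusters. It compares one layer on a common input, although the same sampling error enters every layer. Finally, its authors leave the generalization of models trained on the sample to future work. This leads to the question:

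***How much of an arbitrary graph must be read, once and before training, to preserve every $L$-layer network that training might produce?***

We answer it up to a logarithmic factor, for simple graphs and the non-expansive networks with lazy aggregation defined in Section 2. About $\epsilon^{-2}+\sqrt L/\epsilon$ edges per node are needed. Our contributions are as follows.

- **A guarantee without a spectral gap.** For fixed features, one NDSpar sample preserves all these networks simultaneously (Theorem 3). The bound on edges per node is independent of the graph, its size and the network width. Training risks, test risks and generalization gaps under Lipschitz losses transfer between the two graphs (Corollary 2).
- **A nearly matching lower bound.** For small $\epsilon$ and large $n$, no algorithm reads substantially less of the graph, even if it only has to evaluate one known linear network (Theorem 5).
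- **A separation from DSpar.** At a fixed small accuracy, endpoint degrees require order $L$ edges per node. Adding the degrees of neighbors reduces this to order $\sqrt L$, up to logarithms (Theorems 3 and 4).

## 2 Preliminary Analysis

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple undirected graph with $n$ nodes, none isolated. Let $A$ be its adjacency matrix and $D=\operatorname{diag}(d_v)$. For $e=(u,v)$, put $b_e=\mathbf e_u/\sqrt{d_u}-\mathbf e_v/\sqrt{d_v}$. The normalized Laplacian is $\mathcal L=\sum_e b_eb_e^\top$. We write $\|Z\|_M^2=\operatorname{tr}(Z^\top MZ)$, and $Z_v$ for row $v$ of $Z$.

**Networks.** Fix $\beta\in(0,1)$ and let $\gamma=1-\beta$. All implicit constants may depend on $\beta$ and on nothing else. The aggregation operator is
$$S=I-\beta\mathcal L=\gamma I+\beta D^{-1/2}AD^{-1/2}.$$
For $\beta=1/2$ this is, up to scaling, the operator $2I-\mathcal L$ in the proof of DSpar's Theorem 3.

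A network first sets $H_v^{(0)}=\phi_{0,v}(X_v)$. For $l=0,\dots,L-1$, it splits the columns of $H^{(l)}$ into aggregated channels $Y^{(l)}$ and skipped channels $U^{(l)}$, either of which may be empty. It then computes
$$H_v^{(l+1)}=\phi_{l+1,v}\big((SY^{(l)})_v,\;U_v^{(l)}\big).\tag{1}$$
Let $\mathcal N_L$ be the class of all such networks, of any finite widths, in which every $\phi_{l,v}$ is 1-Lipschitz in the Euclidean norm and $\phi_{l,v}(0)=0$.

The class contains the layers $\operatorname{ReLU}(SHW)$ with $\|W\|_2\le1$, and their versions with GCNII-style initial residuals (Appendix A). Other Lipschitz constants $\Lambda_l$ reduce to this case by rescaling the layers, which multiplies the error bound by $\prod_l\Lambda_l$.

**Running a network on a sample.** Given edge weights $w_e\ge0$, define
$$\mathcal L'=\sum_e w_eb_eb_e^\top,\qquad d_v'=\sum_{e\ni v}w_e,\qquad \Gamma_v=\max\Big\{1,\frac{d'_v}{(1+\gamma)d_v}\Big\}.$$
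Let $\Gamma=\operatorname{diag}(\Gamma_v)$. The embeddings $H'^{(l)}$ are computed by (1) with $S$ replaced by
$$S'=I-\beta\,\Gamma^{-1}\mathcal L'.\tag{2}$$
The normalization thus keeps the original degrees. The matrix $\Gamma$ damps the rare nodes that receive too much sampled weight.

**Why depth matters.** Consider a bridge whose endpoints have degree about $d$. If it joins two cliques, a signal needs about $d^2$ layers to cross it. If it joins two stars, about $d$ layers suffice. Endpoint degrees cannot distinguish these bridges, but the degrees of their neighbors can.

## 3 Fast Graph Sparsification for Deep GNNs

### 3.1 Sampling with neighbor degrees

**Algorithm 1:** Neighbor-Degree Sparsification (NDSpar)

**Input:** $\mathcal G$, depth $L$, integer $\kappa\ge1$.
**Output:** sparse edge weights $\{w_e\}$.

1. Each node $u$ draws $\kappa$ uniform neighbors with replacement. Let $a_u$ be the average of their inverse degrees.
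2. Set
$$p_u=\min\Big\{1,\ \frac{\kappa}{d_u}+\sqrt{\frac{\kappa L\,a_u}{d_u}}\Big\}.\tag{3}$$
3. In each of two independent rounds $j=1,2$, every node $u$ selects each incident edge independently with probability $p_u$.
4. For $e=(u,v)$, let $p_e=p_u+p_v-p_up_v$. Set $w_e^{(j)}=1/p_e$ if either endpoint selected $e$ in round $j$, and $w_e^{(j)}=0$ otherwise.
5. **Return** $w_e=(w_e^{(1)}+w_e^{(2)})/2$.

The term $\kappa/d_u$ in (3) is DSpar's score. The square-root term protects nodes whose neighbors have small degrees. It is cheap on every graph because
$$\sum_u d_u\,\mathbb E a_u=\sum_u\sum_{x\sim u}\frac1{d_x}=n.$$
By Jensen and Cauchy–Schwarz, the expected number of retained edges is at most
$$2\sum_u d_u\,\mathbb Ep_u\le 2n\big(\kappa+\sqrt{\kappa L}\big).\tag{4}$$
The expected running time has the same order (Appendix A).

### 3.2 Bounding resistance without a spectral gap

DSpar bounds effective resistance through the spectral gap (Lovász, 1993). A network of depth $L$ can barely distinguish eigenvalues much smaller than $1/L$, so we regularize at that scale instead. Write $\mathcal L_j=\sum_e w_e^{(j)}b_eb_e^\top$.

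**Theorem 1** (Proof in Appendix B.1)**.** *For every edge $e$ and round $j$, with probability at least $1-4e^{-\kappa/16}$, either $p_e=1$ or*
$$b_e^\top(\mathcal L_j+I/L)^{-1}b_e\le 80\,p_e/\kappa.$$

This bounds a resistance in the *sampled* graph, so each round can be used to control the noise of the other. When $\kappa$ does not grow with $n$, some parts of a large graph will be sampled badly. The next theorem confines this failure to a remainder that is unlikely to involve any given edge.

**Theorem 2** (Proof in Appendix B.2)**.** *Let $\delta,\eta\in(0,1/2]$ and $\kappa\ge C\delta^{-2}\log(1/\eta)$, for a sufficiently large $C=C(\beta)$. There is a random decomposition*
$$\mathcal L'-\mathcal L=K+\sum_e r_eb_eb_e^\top,\qquad \pm K\preceq\delta(\mathcal L'+I/L),\tag{5}$$
*with $|r_e|\le1+w_e$, such that for every edge $e$ and node $v$,*
$$\Pr(r_e\ne0)\le\eta,\qquad \mathbb E|r_e|\le\eta,\qquad \mathbb E\big(d_v'/d_v-1-\gamma/2\big)_+\le\eta.$$

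If the graph does have a spectral gap, this improves DSpar's spectral guarantee.

**Corollary 1.** *Let $\mathcal G$ be connected, let the nonzero eigenvalues of $\mathcal L$ be at least a known $\alpha>0$, and let $\epsilon\in(0,1)$. NDSpar gives $(1-\epsilon)\mathcal L\preceq\mathcal L'\preceq(1+\epsilon)\mathcal L$ with probability at least $1-1/n$. Its expected time and edge count are*
$$O\Big(\frac{n\log n}{\epsilon^2}+\frac n\epsilon\sqrt{\frac{\log n}{\alpha}}\Big).$$

*Proof.* Take $L=\lceil1/\alpha\rceil$, $\delta=\epsilon/3$ and $\eta=n^{-3}$. With the stated probability, every $r_e$ vanishes. Both Laplacians annihilate $D^{1/2}\mathbf 1$, and $I/L\preceq\mathcal L$ on its orthogonal complement. Hence $\pm(\mathcal L'-\mathcal L)\preceq\delta(\mathcal L'+\mathcal L)$, which gives the claim. ∎

### 3.3 Why does one sample work for every network?

The following is our main result.

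**Theorem 3** (Proof in Appendix B.3)**.** *Let $L\ge1$, $\epsilon\in(0,1/2]$ and $\kappa=\lceil C\epsilon^{-2}\log(L/\epsilon)\rceil$, for a sufficiently large $C=C(\beta)$. For every simple graph without isolated nodes and every feature matrix $X$ fixed before sampling, NDSpar satisfies*
$$\mathbb E\ \sup_{\theta\in\mathcal N_L}\big\|H'^{(L)}(\theta)-H^{(L)}(\theta)\big\|_F^2\le\epsilon^2\|X\|_F^2.\tag{6}$$

Two facts drive the proof. First, the error that $K$ injects into a layer is controlled by the energy that aggregation removes in that layer, plus a term of order $1/L$. The total energy removed is at most $\|X\|_F^2$ at any depth. Second, no choice of weights can steer much energy into the badly sampled places. The energy aggregated at each node is bounded by the occupation measure of a single random walk, which depends on neither the weights nor the sample.

The supremum in (6) is inside the expectation, so the theorem applies to trained weights. Fix a model class $\mathcal H\subseteq\mathcal N_L$ and 1-Lipschitz node losses $\ell_v$. For a node set $T$, let $\mathcal R_T(\theta)=|T|^{-1}\sum_{v\in T}\ell_v(H_v^{(L)}(\theta))$. Define $\mathcal R'_T$ in the same way on the sample.

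**Corollary 2.** *In the setting of Theorem 3, let $\epsilon_T=\epsilon\|X\|_F/\sqrt{|T|}$. Then*
$$\mathbb E\sup_{\theta\in\mathcal H}|\mathcal R'_T(\theta)-\mathcal R_T(\theta)|\le\epsilon_T.$$
*Let $\hat\theta\in\mathcal H$ be produced by any training procedure, with any dependence on the sample. Its generalization gaps on the two graphs differ by at most $\epsilon_{\rm train}+\epsilon_{\rm test}$ in expectation. Its excess training risks on the two graphs differ by at most $2\epsilon_{\rm train}$ in expectation.*

*Proof.* By Cauchy–Schwarz, $|\mathcal R'_T-\mathcal R_T|\le\|H'^{(L)}-H^{(L)}\|_F/\sqrt{|T|}$. Apply (6) and the triangle inequality. ∎

For bounded features and sets containing a constant fraction of the nodes, $\epsilon_T=O(\epsilon)$.

With more computation, the depth can also be removed from the size of the final graph.

**Corollary 3** (Proof in Appendix B.3)**.** *In the setting of Theorem 3, polynomial-time postprocessing, with no further graph queries, reduces the sample to $O(n/\epsilon^2)$ edges while retaining (6).*

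## 4 Related Works and Discussion

**Degree-based and sublinear sparsification.** Spielman & Teng (2011) sample by degree inside well-connected graphs. The closest work without a gap assumption is that of Lee (2014). He obtains multiplicative error $1\pm\epsilon$ and additive error $\rho$ per node in time $\widetilde O(n/(\epsilon^2\rho))$. On graphs with low-degree nodes, the error allowed in (5) calls for $\rho=O(1/L)$. His bound is then at least linear in $L$ and carries logarithms of $n$. Square roots of the relaxation time also occur in the hitting-time bounds of Oliveira & Peres (2019).

**A constant number of edges per node.** Holm et al. (2019) and Chen & Chen (2026) bound the number of edges between components of a random $k$-out subgraph. Our double-star example adapts a tree-of-stars example of Holm et al. Le et al. (2017) show that sparse random adjacency matrices concentrate after a small part is modified.

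**Guarantees for GNNs.** Krishnagopal (2026) bounds representation error given a spectral sparsifier, with constants that depend on depth. Sato et al. (2022) approximate one embedding of a given network with a number of queries independent of $n$ but exponential in $L$.

**Techniques.** Lemma 1 below is a moment version of the barrier method of Batson et al. (2012). It follows the randomized uses of that method by Srivastava & Vershynin (2013) and Cohen et al. (2016). The layer recursion uses the classical energy method for diffusion equations. Hiding a few edges between dense clusters is a standard idea in query lower bounds.

### 4.1 Comparison to DSpar

The table shows the edge budgets that give error $\epsilon$, up to constants.

| Guarantee | DSpar's stated analysis | NDSpar |
|---|---|---|
| Spectral approximation with gap $\alpha$ | $\dfrac{n\log n}{\alpha^2\epsilon^2}$ | $\dfrac{n\log n}{\epsilon^2}+\dfrac n\epsilon\sqrt{\dfrac{\log n}\alpha}$ |
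| All of $\mathcal N_L$, with no gap | not covered | $n(\kappa+\sqrt{\kappa L})$, $\kappa=\epsilon^{-2}\log(L/\epsilon)$ |

The standard oversampling argument improves the $\alpha^2$ in the first entry to $\alpha$. The dependence in Corollary 1 is $\sqrt\alpha$.

### 4.2 Limitations

The proofs need a fixed self-weight $\gamma>0$ and the normalization (2). They do not cover the renormalized GCN operator, whose self-weight is $1/(d_v+1)$, or weighted input graphs. Errors are relative to the input norm. Corollary 2 transfers generalization bounds from the full graph but does not supply one. The upper and lower bounds differ by a factor of up to $O(\log(L/\epsilon))$. Constants are not optimized, and we report no experiments.

## 5 Lower Bounds

We test the optimality of NDSpar through two questions.

- **Q1:** Could a better function of the endpoint degrees do as well?
- **Q2:** Could any algorithm read substantially less of the graph?

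Below, $\epsilon_0=\epsilon_0(\beta)>0$ is a sufficiently small constant.

### 5.1 Endpoint degrees need linear cost in depth

**Theorem 4** (Proof in Appendix B.4)**.**

*(a) Let $\epsilon\le\epsilon_0$, $L\ge2$ and $n\ge8L$. There are an $n$-node simple graph and features $X$ with the following property. If a sampler satisfies (6) and its probability of keeping an edge depends only on the endpoint degrees, then it keeps $\Omega(nL)$ edges in expectation. This holds however the kept edges are weighted.*

*(b) Theorem 3 remains true if (3) is replaced by DSpar's score $p_u=\min\{1,\kappa L/d_u\}$. This keeps at most $2n\kappa L$ edges in expectation.*

### 5.2 The square root is optimal

An algorithm may adaptively query a degree, an entry of an adjacency list, or the presence of an edge.

**Theorem 5** (Proof in Appendix B.5)**.** *Let $\epsilon\le\epsilon_0$, $L\ge1$, $k=\epsilon^{-2}+\sqrt L/\epsilon$ and $n\ge5k$. There are scalar features $X$ and a linear network in $\mathcal N_L$ with the following property. Suppose a randomized algorithm, knowing both, outputs $\widehat H$ with*
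$$\mathbb E\|\widehat H-H^{(L)}\|_F^2\le\epsilon^2\|X\|_F^2$$
*on every $n$-node simple graph without isolated nodes. Then it makes $\Omega(nk)$ expected queries on some such graph.*

In the worst case, preserving every network therefore takes only a logarithmic factor more queries than evaluating one. The hard graphs are regular apart from a padding path, so degree information from further away would not help.

## 6 Conclusions and Future work

For non-expansive GNNs with lazy aggregation, the cost of sparsifying a simple graph before training grows as the square root of the depth, up to a logarithm. One additional degree statistic attains this rate without a spectral gap, and the resulting sample is valid for all weights at once. Future work includes (1) closing the logarithmic gap and (2) treating aggregation with vanishing self-weight.

## References

Anonymous. DSpar: Embarrassingly simple strategy for efficient GNN training and inference via degree-based sparsification. Manuscript.

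J. Batson, D. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 2012.

Y. Chen and Y. Chen. Two choices suffice: $k$-out sampling leaves $O(n/k)$ intercomponent edges for $k\ge2$. arXiv:2610.42067, 2026.

M. Cohen, C. Musco, and J. Pachocki. Online row sampling. *APPROX/RANDOM*, 2016.

J. Holm, V. King, M. Thorup, O. Zamir, and U. Zwick. Random $k$-out subgraph leaves only $O(n/k)$ inter-component edges. *FOCS*, 2019.

S. Krishnagopal. Spectral graph sparsification preserves representation geometry in graph neural networks. arXiv:2605.01136, 2026.

C. Le, E. Levina, and R. Vershynin. Concentration and regularization of random graphs. *Random Structures & Algorithms*, 2017.

Y. T. Lee. Probabilistic spectral sparsification in sublinear time. arXiv:1401.0085, 2014.

L. Lovász. Random walks on graphs: A survey. *Combinatorics, Paul Erdős is Eighty*, 1993.

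R. Oliveira and Y. Peres. Random walks on graphs: New bounds on hitting, meeting, coalescing and returning. *ANALCO*, 2019.

R. Sato, M. Yamada, and H. Kashima. Constant time graph neural networks. *ACM TKDD*, 2022.

D. Spielman and N. Srivastava. Graph sparsification by effective resistances. *SIAM Journal on Computing*, 2011.

D. Spielman and S.-H. Teng. Spectral sparsification of graphs. *SIAM Journal on Computing*, 2011.

N. Srivastava and R. Vershynin. Covariance estimation for distributions with $2+\varepsilon$ moments. *Annals of Probability*, 2013.

## A Implementations

**Running time.** We assume constant-time access to degrees and adjacency-list entries, and unit-cost arithmetic and random draws. Steps 1 and 2 of Algorithm 1 cost $O(n\kappa)$. In Step 3, node $u$ jumps through its list with geometric gaps, at expected cost $O(1+p_ud_u)$. Only selected edges are stored, and duplicates are merged by hashing. By (4), the expected total is $O(n(\kappa+\sqrt{\kappa L}))$. The decomposition (5) is used only in the analysis.

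**Initial residuals.** Consider $H^{(l)}=\operatorname{ReLU}\big(((1-t)SH^{(l-1)}+tH^{(0)})W_l\big)$ with $t\in(0,1)$ and $\|W_l\|_2\le1$. Put $c_l=(1-t)^{(L-l)/2}$. Let the input map store $c_0H^{(0)}$ together with skipped copies $\sqrt t\,c_lH^{(0)}$ for $1\le l\le L$. This copying is an isometry, since $c_0^2+t\sum_{l\ge1}c_l^2=1$. Layer $l$ applies the 1-Lipschitz map $(y,u)\mapsto\operatorname{ReLU}((\sqrt{1-t}\,y+\sqrt t\,u)W_l)$ to the aggregated state and the $l$-th copy. It produces $c_lH^{(l)}$, and $c_L=1$. So this network lies in $\mathcal N_L$.

## B Theory

Conditionally on the rates $(p_u)$, the variables $w_e^{(j)}$ are independent with mean one. Also, $p_e\ge\max\{p_u,p_v\}$ for $e=(u,v)$.

### B.1 Proof of Theorem 1

Proof Sketch: We spread a unit of current from $u$ over its sampled neighbors of at least median degree. The regularizer absorbs it there.

*Proof.* We use the following Chernoff bound. A sum of independent $[0,1]$ variables with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$.

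Let $m_u$ be a median of the degrees of the neighbors of $u$. At least half of them have degree at most $m_u$. Hence $a_u\ge1/(4m_u)$ except with probability $e^{-\kappa/16}$. Condition on rates for which this holds and $p_u<1$. Then
$$p_ud_u\ge\kappa,\qquad p_u^2\ge\frac{\kappa L}{4d_um_u}.\tag{7}$$

Let $J$ be the set of neighbors of degree at least $m_u$, so $|J|\ge d_u/2$. Write $\omega_x=w_{ux}^{(j)}\in[0,1/p_u]$ and $\Omega=\sum_{x\in J}\omega_x$. The Chernoff bound applied to $p_u\Omega$ gives $\Omega\ge d_u/4$ except with probability $e^{-\kappa/16}$.

Let $N_j=\mathcal L_j+I/L$. For any vector $z$, put $\zeta=D^{-1/2}z$, so that
$$z^\top N_jz=\sum_{(x,y)\in\mathcal E}w_{xy}^{(j)}(\zeta_x-\zeta_y)^2+\frac1L\sum_xd_x\zeta_x^2.$$
Apply Cauchy–Schwarz to $\Omega\zeta_u=\sum_{x\in J}\omega_x(\zeta_u-\zeta_x)+\sum_{x\in J}\omega_x\zeta_x$. This gives
$$\zeta_u^2\le\frac{\Omega+L\sum_{x\in J}\omega_x^2/d_x}{\Omega^2}\,z^\top N_jz\le\frac4{d_u}\Big(1+L\max_{x\in J}\frac{\omega_x}{d_x}\Big)z^\top N_jz.\tag{8}$$
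The maximum is at most $1/(p_um_u)$. By (7), $\zeta_u^2\le(20p_u/\kappa)\,z^\top N_jz$.

If $p_e<1$ for $e=(u,v)$, then both $p_u$ and $p_v$ are less than one. Outside the four exceptional events, for all $z$,
$$(b_e^\top z)^2\le2\zeta_u^2+2\zeta_v^2\le(80p_e/\kappa)\,z^\top N_jz.$$
Taking $z=N_j^{-1}b_e$ finishes the proof. ∎

### B.2 Proof of Theorem 2

Proof Sketch: We fix one round and reveal the other edge by edge. An edge is moved to the remainder, before its weight is revealed, if it is too close to a barrier.

**Lemma 1.** *Let $N\succ0$, $\delta\in(0,1]$ and let $q\ge1$ be an integer. Let $w_i$ be independent, equal to $1/p_i$ with probability $p_i$ and to $0$ otherwise. Let $b_i$ be nonzero vectors with $b_i^\top N^{-1}b_i\le\delta^2p_i/(16q)$. Then there is a random index set $F$ such that*
$$\pm\sum_{i\in F}(w_i-1)b_ib_i^\top\preceq\delta\Big(N+\sum_{i\in F}b_ib_i^\top\Big).\tag{9}$$
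*The event $i\notin F$ depends only on $w_1,\dots,w_{i-1}$ and has probability at most $2^{1-q}$.*

*Proof.* Start with $M^+=M^-=\delta N$, and put $h=\delta/(8q)$. At step $i$, include $i$ in $F$ if $b_i^\top(M^\pm)^{-1}b_i\le hp_i$ for both signs. In that case update
$$M^\pm\leftarrow M^\pm+\big(\delta\mp(w_i-1)\big)b_ib_i^\top.$$
Otherwise leave both matrices unchanged.

Consider one update of $M=M^\pm$, conditionally on the past. Put $\rho=b_i^\top M^{-1}b_i\le hp_i$ and $t=(\delta\mp(w_i-1))\rho$. Then
$$|t|\le2h\le\frac1{4q},\qquad \mathbb Et=\delta\rho,\qquad \mathbb Et^2=\rho^2\Big(\delta^2+\frac1{p_i}-1\Big)\le h\rho.$$
Since $1+t>0$, the updated matrix is positive definite. Positivity of the two final matrices gives (9).

For $|t|\le1/(4q)$, Taylor's theorem gives $(1+t)^{-q}\le1-qt+3q^2t^2$. Therefore
$$\mathbb E(1+t)^{-q}\le1-q\delta\rho+3q^2h\rho\le1.$$
Fix $x\ne0$ and let $g=x^\top M^{-1}x$. By Sherman–Morrison, the update replaces $g$ by
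$$g\Big(1-a+\frac a{1+t}\Big),\qquad a=\frac{(x^\top M^{-1}b_i)^2}{g\rho}\in[0,1].$$
By convexity, the expected $q$-th power of the bracket is at most $1-a+a\,\mathbb E(1+t)^{-q}\le1$. So $(x^\top(M^\pm)^{-1}x)^q$ is a supermartingale.

Now take $x=b_i$. Initially $g\le\delta p_i/(16q)=hp_i/2$. By Markov's inequality, each sign fails the test at step $i$ with probability at most $2^{-q}$. ∎

*Proof of Theorem 2.* Let $\delta_0=\delta/4$ and $q=\lceil\log_2(8/\eta)\rceil$. For large $C$, we have $80/\kappa\le\delta_0^2/(16q)$ and $4e^{-\kappa/16}\le\eta/4$.

Condition on the rates and on round 1. Apply Lemma 1 to round 2, with $N=N_1$ and parameter $\delta_0$. Use the edges that have $p_e<1$ and satisfy the inequality of Theorem 1 for $j=1$. Call the resulting set $F_2$, and put
$$B=\sum_{e\in F_2}b_eb_e^\top,\qquad K_2=\sum_{e\in F_2}(w_e^{(2)}-1)b_eb_e^\top.$$
Then $\pm K_2\preceq\delta_0(N_1+B)$ and $B+K_2\preceq\mathcal L_2$. It follows that
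$$(1-\delta_0)(N_1+B)\preceq N_1+\mathcal L_2\preceq2(\mathcal L'+I/L).$$
Hence $\pm K_2\preceq\delta(\mathcal L'+I/L)$. Define $F_1$ and $K_1$ by exchanging the rounds. Then (5) holds with
$$K=\frac{K_1+K_2}2,\qquad r_e=\frac12\sum_{j=1}^2\mathbb 1\{e\notin F_j\}\,(w_e^{(j)}-1),$$
and $|r_e|\le1+w_e$.

If $p_e=1$, then $r_e=0$. The event $\{p_e<1,\ e\notin F_j\}$ has probability at most $4e^{-\kappa/16}+2^{1-q}\le\eta/2$. Given the rates, it is independent of $w_e^{(j)}$, and $\mathbb E|w_e^{(j)}-1|\le2$. This proves both bounds on $r_e$.

Finally, let $Q=d_v'/d_v$ and condition on the rates. If $p_v=1$, then $Q=1$. Otherwise $Q$ has mean one and is a sum of independent terms in $[0,1/\kappa]$. Thus $\mathbb Ee^{s\kappa(Q-1)}\le e^{\kappa s^2}$ for $0<s\le1$. Using $y_+\le e^{s\kappa y}/(s\kappa)$ with $s=\gamma/4$, we get, for large $C$,
$$\mathbb E(Q-1-\gamma/2)_+\le\frac4{\gamma\kappa}e^{-\kappa\gamma^2/16}\le\eta.\qquad∎$$

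### B.3 Proofs of Theorem 3 and Corollary 3

Proof Sketch: We bound where the original network can place its energy. This gives an error bound for each sample that does not depend on the network. Expectations are taken only at the end.

Put $c=2\beta\gamma^2\le1$. For any weights $w\ge0$,
$$\mathcal L'\preceq2\operatorname{diag}(d'_v/d_v)\preceq2(1+\gamma)\Gamma\preceq4\Gamma.$$
So $\beta\Gamma^{-1}\mathcal L'$ is self-adjoint in the $\Gamma$ inner product, with spectrum in $[0,2(1-\gamma^2)]$. On this interval, $(1-s)^2\le1-2\gamma^2s$. Consequently,
$$\|S'Z\|_\Gamma^2\le\|Z\|_\Gamma^2-c\|Z\|_{\mathcal L'}^2,\qquad \|S'Z\|_{\mathcal L'}\le\|Z\|_{\mathcal L'}.\tag{10}$$
Taking $w\equiv1$ gives the same inequalities for $S$, with $\Gamma=I$.

Let $P=\gamma I+\beta D^{-1}A$. Define the row vectors $\mu(v)=\|X_v\|^2$ and $f=\sum_{l<L}\mu P^l$. Both $f$ and $fP$ have total mass $L\|X\|_F^2$.

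**Lemma 2.** *Every network in $\mathcal N_L$, run on the original graph, satisfies $\|H^{(l)}\|_F\le\|X\|_F$ and, for every node $v$,*
$$\sum_{l<L}\|Y^{(l)}\|_{\mathcal L}^2\le\frac{\|X\|_F^2}c,\qquad \sum_{l<L}\|Y_v^{(l)}\|^2\le f(v),\qquad \sum_{l<L}\|(SY^{(l)})_v\|^2\le(fP)(v).$$

*Proof.* The node maps do not increase row norms. By (10), $\|H^{(l+1)}\|_F^2\le\|H^{(l)}\|_F^2-c\|Y^{(l)}\|_{\mathcal L}^2$. This gives the first two claims.

Let $\mu_l(v)=\|H_v^{(l)}\|^2$ and $y_l(v)=\|Y_v^{(l)}\|^2$. We have $S=D^{1/2}PD^{-1/2}$ and $d_vP_{vu}=d_uP_{uv}$. Jensen's inequality therefore gives
$$\|(SY^{(l)})_v\|^2\le\sum_u\frac{d_vP_{vu}}{d_u}\,y_l(u)=(y_lP)(v).$$
Hence $\mu_{l+1}\le\mu_l-y_l+y_lP$ entrywise. With $f_t=\sum_{l<t}y_l$, summing gives $\mu_t+f_t\le\mu+f_tP$. Since $y_t\le\mu_t$, we obtain $f_{t+1}\le\mu+f_tP$. By induction $f_L\le f$, and so $f_LP\le fP$. ∎

**Lemma 3.** *Suppose weights $w\ge0$ satisfy (5) with $\delta\le1/2$, and that $\bar R=\sum_e|r_e|b_eb_e^\top\preceq\mathcal L+2\mathcal L'$. Put*
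$$\Xi=\sum_v\Big[\frac{f(v)}{d_v}\sum_{e\ni v}|r_e|+(\Gamma_v-1)(f+fP)(v)\Big].$$
*Then every network in $\mathcal N_L$ satisfies $\|H'^{(L)}-H^{(L)}\|_F^2=O(\delta^2\|X\|_F^2+L\,\Xi)$.*

*Proof.* Let $R=\sum_er_eb_eb_e^\top$ and $N=\mathcal L'+I/L$. Note that $N\preceq5\Gamma$ and $\bar R\preceq10\Gamma$. At a given layer, write $Y=Y^{(l)}$ and $Z=Y'^{(l)}-Y^{(l)}$. Then $S'Y'^{(l)}-SY=W_l+V_l$, where
$$W_l=S'Z-\beta\Gamma^{-1}KY,\qquad V_l=-\beta\Gamma^{-1}RY+(I-\Gamma^{-1})(Y-SY).$$

*The main term.* By (5), $\|N^{-1/2}KN^{-1/2}\|_2\le\delta$. Therefore
$$2|\langle S'Z,KY\rangle|\le c\|S'Z\|_N^2+\frac{\delta^2}c\|Y\|_N^2,\qquad \|KY\|_{\Gamma^{-1}}^2\le5\delta^2\|Y\|_N^2.$$
By (10) and $I\preceq\Gamma$, we have $\|S'Z\|_N^2\le\|Z\|_{\mathcal L'}^2+\|Z\|_\Gamma^2/L$. Expand $\|W_l\|_\Gamma^2$ and use (10) again. The terms $c\|Z\|_{\mathcal L'}^2$ cancel, leaving
$$\|W_l\|_\Gamma^2\le(1+1/L)\|Z\|_\Gamma^2+\frac{6\delta^2}c\|Y\|_N^2.\tag{11}$$

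*The remainder.* For every $Z_0$, Cauchy–Schwarz over the edges gives $|\langle Z_0,RY\rangle|\le\|Z_0\|_{\bar R}\|Y\|_{\bar R}$. Hence $\|RY\|_{\Gamma^{-1}}^2\le10\|Y\|_{\bar R}^2$, and
$$\|V_l\|_\Gamma^2\le20\|Y\|_{\bar R}^2+4\sum_v(\Gamma_v-1)\big(\|Y_v\|^2+\|(SY)_v\|^2\big).$$
Also $\|Y\|_{\bar R}^2\le2\sum_v(\|Y_v\|^2/d_v)\sum_{e\ni v}|r_e|$. Lemma 2 now yields
$$\sum_l\|Y^{(l)}\|_{\bar R}^2\le2\,\Xi,\qquad\sum_l\|V_l\|_\Gamma^2\le40\,\Xi.\tag{12}$$

*Summing over layers.* By (5), $(1-\delta)N\preceq\mathcal L+I/L+\bar R$. Lemma 2 and (12) give
$$\sum_l\|Y^{(l)}\|_N^2\le2(1+1/c)\|X\|_F^2+4\,\Xi.\tag{13}$$
Let $\Delta_l=\|H'^{(l)}-H^{(l)}\|_\Gamma^2$, so $\Delta_0=0$. The node maps are non-expansive in this norm because $\Gamma$ is diagonal. Combining (11) with $\|W_l+V_l\|_\Gamma^2\le(1+1/L)\|W_l\|_\Gamma^2+(1+L)\|V_l\|_\Gamma^2$ gives
$$\Delta_{l+1}\le(1+1/L)^2\Delta_l+\frac{12\delta^2}c\|Y^{(l)}\|_N^2+2L\|V_l\|_\Gamma^2.$$
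Since $(1+1/L)^{2L}\le e^2$ and $\Gamma\succeq I$, the lemma follows from (12) and (13). ∎

*Proof of Theorem 3.* The decomposition of Theorem 2 has $\bar R\preceq\mathcal L+\mathcal L'$, so Lemma 3 applies. Moreover,
$$\Gamma_v-1\le(d_v'/d_v-1-\gamma/2)_+.\tag{14}$$
The vector $f$ is not random, so $\mathbb E\,\Xi\le3\eta L\|X\|_F^2$. The bound in Lemma 3 does not depend on the network. The left side of (6) is therefore $O(\delta^2+\eta L^2)\|X\|_F^2$. Choose $\delta$ to be a small constant times $\epsilon$, and $\eta=(\delta/L)^2$. ∎

*Proof of Corollary 3.* Batson et al. (2012) compute, in polynomial time, a reweighted subgraph of the sample with $O(n/\delta^2)$ edges and $(1-\delta)\mathcal L'\preceq\mathcal L''\preceq(1+\delta)\mathcal L'$. Take $\delta\le\gamma/8$.

Replace $K$ by $K+\mathcal L''-\mathcal L'$. Then (5) holds for $\mathcal L''$ with parameter $4\delta$ and the same $r_e$, and $\bar R\preceq\mathcal L+2\mathcal L''$. The new weighted degrees are at most $(1+\delta)d_v'$, and $(1+\delta)(1+\gamma/2)\le1+\gamma$. So the new $\Gamma_v$ still satisfies (14). The proof of Theorem 3 now applies with adjusted constants. ∎

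### B.4 Proof of Theorem 4

*Proof.* (a) A *double star* consists of two adjacent hubs, each with $L-1$ leaves. Take $\lfloor n/(4L)\rfloor$ double stars, $\lfloor n/(4(L+1))\rfloor$ cliques on $L+1$ nodes, and a path on the remaining nodes. Set $X_v=\sqrt{d_v}$ on one star of each double star, and $X_v=0$ elsewhere. Use the linear network $H^{(L)}=S^LX$.

On one double star, consider functions that change sign when the stars are exchanged and are constant on the leaves of each star. On the hub and leaf values, $I-D^{-1}A$ acts by
$$\begin{pmatrix}1+1/L&-1+1/L\\-1&1\end{pmatrix},$$
whose eigenvalues are $1/L$ and $2$. Let $s=\pm1$ indicate the two stars. Then
$$\Phi:=\frac{s^\top DP^Ls}{s^\top Ds}\le\max\{e^{-\beta},|1-2\beta|\}<1.$$
On the initially empty star, the degree-weighted mean of $D^{-1/2}H^{(L)}$ is $(1-\Phi)/2$. That star thus holds at least a $(1-\Phi)^2/4$ fraction of the double star's input energy. If the bridge is dropped, the sparse output there is zero.

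Let $\pi$ be the probability of keeping an edge with endpoint degrees $(L,L)$. Then (6) implies $(1-\pi)(1-\Phi)^2/4\le\epsilon^2$. For small $\epsilon_0$, this forces $\pi\ge1/2$. The cliques contain $\Omega(nL)$ edges with the same endpoint degrees.

(b) Under the new rates, $\omega_x/d_x\le1/(p_xd_x)\le1$. If $p_u<1$, the coefficient in (8) is therefore at most $4(1+L)/d_u\le8p_u/\kappa$. So Theorem 1 still holds. The later proofs use only Theorem 1 and the fact that $p_u=1$ or $p_ud_u\ge\kappa$. The edge count is at most $2\sum_ud_up_u\le2n\kappa L$ in expectation. ∎

### B.5 Proof of Theorem 5

Proof Sketch: A deep linear network measures the number of edges between two dense clusters. We choose the clusters so that estimating this number requires reading a constant fraction of their edges.

*Proof.* A *block* has node set $\{0,\dots,d\}\times\{\pm1\}$. For each pair $i<j$, independently draw a sign $\sigma_{ij}$ that equals $-1$ with probability $q$. Join $(i,s)$ to $(j,s\sigma_{ij})$ for both values of $s$, and order adjacency lists by first coordinate. Put $X_{(i,s)}=s$.

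Take $B=\lfloor(n-2)/(2d+2)\rfloor$ independent blocks, and a path with zero features on the remaining nodes. Our choices of $d$ will satisfy $d\le k/4$, so the blocks cover at least $n/2$ nodes. Each block has $m=\binom{d+1}2$ signs.

Every query is determined by at most one sign, which we reveal to the algorithm. Given its transcript and coins, the unread signs are independent with their original law. Suppose it makes at most $Bm/20$ expected queries on every graph. We derive a contradiction, which proves a lower bound of $Bm/20=\Omega(nd)$.

**Case 1: $L<\epsilon^{-2}$.** Take $q=1/2$ and $d=\lfloor\beta^2/(4\epsilon^2)\rfloor=\Omega(k)$. Use the network that aggregates once and then skips, so $H^{(L)}=SX$. Each unread sign contributes $\beta^2/d^2$ to the conditional variance at each of four nodes. The expected squared error is therefore at least
$$\frac{19}{20}Bm\cdot\frac{4\beta^2}{d^2}=\frac{19\beta^2}{20d}\|X\|_F^2>\epsilon^2\|X\|_F^2,$$
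a contradiction.

**Case 2: $L\ge\epsilon^{-2}$.** Take $q=1/L$, $H^{(L)}=S^LX$ and $d=\lceil c_0\sqrt L/\epsilon\rceil=\Omega(k)$. We choose $c_0\le1/8$ small in terms of $\beta$, and then $\epsilon_0$ small in terms of $c_0$. With $\nu=m/L$, we may assume
$$L\ge64,\qquad c_0\epsilon^{-2}\le d\le L,\qquad \frac{c_0^2}{2\epsilon^2}\le\nu\le\frac{c_0^2}{\epsilon^2}.$$

Choose a block uniformly at random. Let $J$ be its number of negative signs, and $J_i$ the number incident to $i$. Let $A_\sigma$ be the signed adjacency matrix of the complete graph on $\{0,\dots,d\}$. Put $\mathcal L_\sigma=I-A_\sigma/d$, whose spectrum lies in $[0,2]$, and let $x$ be the constant unit vector. Restricted to this block,
$$\Phi:=\frac{\langle X,H^{(L)}\rangle}{\|X\|_F^2}=x^\top(I-\beta\mathcal L_\sigma)^Lx.$$

*The value $\Phi$ nearly determines $J$.* Put
$$a=x^\top\mathcal L_\sigma x=\frac{2J}{\nu L},\qquad b=\|\mathcal L_\sigma x\|^2=\frac{4\sum_iJ_i^2}{d^2(d+1)}.$$
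Since $\mathbb EJ_i^2\le2d/L$, we have $\mathbb Eb\le8/(dL)$. By Chebyshev's and Markov's inequalities, with probability at least $9/10$,
$$J\le2\nu\qquad\text{and}\qquad b\le160/(dL).\tag{15}$$

Assume (15). The matrix $\mathcal L_\sigma$ differs from the normalized Laplacian of the complete graph by at most $2\sqrt{2J}/d\le4/\sqrt L\le1/2$ in Frobenius norm. So all its eigenvalues except the smallest, $\lambda$, are at least $1/2$. In the spectral measure of $x$, those eigenvalues have total mass at most $4b$ and first moment at most $2b$. Hence $a-2b\le\lambda\le a$. With $g(t)=(1-2\beta t/(\nu L))^L$, we obtain
$$|\Phi-g(J)|\le8b+2Lb\le1600/d\le\epsilon.$$

*The algorithm cannot estimate $J$ this accurately.* Define $\widehat\Phi$ from $\widehat H$ as $\Phi$ is defined from $H^{(L)}$. By Cauchy–Schwarz, $\mathbb E(\widehat\Phi-\Phi)^2\le\epsilon^2$. So $|\widehat\Phi-\Phi|\le4\epsilon$ with probability at least $15/16$. Also, at least half of the block's signs are unread with probability at least $9/10$. With probability greater than $1/2$, therefore,
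$$\text{at least half of the signs are unread},\qquad J\le2\nu,\qquad|\widehat\Phi-g(J)|\le5\epsilon.\tag{16}$$

On $[0,2\nu]$, we have $-g'\ge2\beta e^{-5}/\nu$. Given the transcript, the coins and the chosen block, (16) thus confines $J$ to an interval of length $O(\epsilon\nu)=O(c_0\sqrt\nu)$. When at least half of the signs are unread, $J$ is a known integer plus a binomial variable of variance at least $\nu/4$. Each value of such a variable has probability $O(\nu^{-1/2})$.

Hence (16) has probability $O(c_0+\nu^{-1/2})$, with a constant independent of $c_0$. This is less than $1/2$ for small $c_0$ and $\epsilon_0$, a contradiction. ∎
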